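# A UNIVERSAL LAW FOR THE ARROW OF TIME IN TEMPORALLY AGGREGATED COUNTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counting events in wide bins erases most evidence of their order. We determine exactly how much remains for stationary regenerative point processes with exponential moments and no conservation law. The class includes Hawkes networks with feedback at every stable coupling strength, nonlinear finite-memory processes, and counts emitted by hidden Markov dynamics. As the bin width $\Delta$ grows, the relative entropy per unit time between the counts and their reversal either is asymptotic to $c\Delta^{-(k+1)}$, with an integer $k\ge2$ and explicit $c>0$, or vanishes faster than every power. One event type forces $k\ge3$, and every permitted integer occurs. The same constant gives the optimal testing error, uniformly in record length. In the leading cases, a signed area or a sum of cubed increments is as good as the full likelihood. For hidden Markov dynamics seen through $d$ Poisson channels, the cubic constant is at most $\lfloor d/2\rfloor$ times the squared relaxation time, and this bound is sharp. These results follow from an exact information law for any two processes in the class with equal rates and long-run covariance.

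## 1 INTRODUCTION

A record of counts can look different when read backwards. This asymmetry underlies every method that infers direction from temporal precedence. Its relative entropy is also a standard lower bound on physical dissipation (Kawai et al., 2007; Roldán and Parrondo, 2010). Bins much wider than the memory of the process have nearly independent Gaussian counts, so the asymmetry fades. We ask how fast it fades, which feature of the dynamics survives longest, and whether an elaborate decoder can find more than a simple statistic.

Anonymous (2027) gives an answer for a two-node feed-forward Hawkes family. At zero excitation, the Fisher information in cross-bin order decays as $2\mu_h^2/\Delta^3$, where $\mu_h$ is the mean lag. That calculation projects a score under independent Poisson processes. It leaves open whether the cube survives feedback, nonlinearity, hidden states, or excitation of fixed size.

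We show that the cube is a universal barrier and the first step of an integer hierarchy. At coarse resolution, two power series describe a process. One contains the cumulants that accumulate inside a bin. The other contains the cumulants shared across a bin boundary. The lowest term at which two processes differ determines their relative-entropy rate, their optimal testing error, and a statistic attaining that error. Time reversal preserves the first series and exchanges the arguments of the second.

The main difficulty is to bound the information in an arbitrarily long dependent record. We split occasional bins into two artificial half-counts. The record then becomes a sum of independent blocks, up to an error per block smaller than every power of $\Delta$. The block law depends only on the two series.

**Relation to existing results.** Tiao (1972) studies the limiting correlations of temporal aggregates, and Bhandari (2026) computes how aggregation changes directional covariances in a linear benchmark. Kresin et al. (2026) orient cluster processes through their bispectra. For snapshots of a Markov chain, Aznagulov (2026) finds a detection cost exponential in the sampling interval. Third-moment tests (Ramsey and Rothman, 1996) and area statistics (Ghanta et al., 2017) are established measures of irreversibility. Ohga et al. (2023) bound cross-correlation asymmetry by thermodynamic forces.

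Our proof uses classical renewal expansions and minorization (Smith, 1959; Ney and Nummelin, 1987). The regeneration of Hawkes processes at idle times follows Costa et al. (2020). The within-bin term in Theorem 2 parallels the entropic Edgeworth expansion of Bobkov et al. (2013). To our knowledge, the bin-splitting construction and the resulting exact laws for the complete count likelihood are new.

## 2 THE COARSE-BIN EXPERIMENT

Let $N$ be a point process with $d$ event types, so $N(I)\in\mathbb N^d$. We assume that it is the stationary concatenation of independent, identically distributed cycles. A cycle has length $\tau$ and carries finitely many events, with count vector $Y$. Regeneration times are unobserved. Given a regeneration at zero, let $U(t,x)$ be the density of a regeneration at $t$ with accumulated count $x$.

- **(R1)** The length $\tau$ has a bounded density, and $\mathbb E e^{c(\tau+|Y|)}<\infty$ for some $c>0$.
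- **(R2)** The support of $Y$ generates the group $\mathbb Z^d$.
- **(R3)** For some $c,t_0>0$, $U(t,x)\ge e^{-c(t+|x|)^2}$ for all $t\ge t_0$ and $x\in\mathbb N^d$.

Condition (R2) excludes conservation laws, including those modulo an integer. Condition (R3) implies (R2). We use it only for relative entropy, which a single forbidden count pattern could make infinite.

**Proposition 1 (Covered models).** *The following processes satisfy (R1)–(R3).*

1. *Poisson cluster processes whose cluster size and duration have exponential moments and which have singleton clusters of each type. These include every linear Hawkes network with positive baselines, nonnegative kernel matrix $h$, spectral radius $\rho(\int h)<1$, and $\int e^{ct}h(t)\,dt<\infty$ for some $c>0$.*
2. *Cox processes whose intensities lie between two positive constants and are functions of a Markov process satisfying Doeblin's condition.*
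3. *Processes whose conditional intensities lie between two positive constants and depend on a history of bounded duration.*
4. *Transition counts of a finite irreducible Markov jump process, provided that some state has, for each type, a closed path whose only counted transition has that type.*

We observe $X_j=N((j-1)\Delta,j\Delta]$ for $1\le j\le n$ along one trajectory. For two processes $P,Q$, write $P_{n,\Delta},Q_{n,\Delta}$ for the count laws and $R^*_{n,\Delta}$ for their optimal equal-prior testing error. Let $\sigma_\Delta(P\|Q)$ denote either the lower or the upper limit of

$$\frac{\mathrm{KL}(P_{n,\Delta}\|Q_{n,\Delta})}{n\Delta}\qquad(n\to\infty).$$

All statements hold for both choices.

Define the *bulk series* and the *boundary series* through joint cumulants:

$$\begin{aligned}\psi(u)&=\sum_{\alpha\ne0}\frac{u^\alpha}{\alpha!}\lim_{t\to\infty}\frac{\operatorname{cum}_\alpha N(0,t]}{t},\\ B(u,v)&=\sum_{\alpha\ne0,\ \alpha'\ne0}\frac{u^\alpha v^{\alpha'}}{\alpha!\,\alpha'!}\lim_{t\to\infty}\operatorname{cum}_{\alpha,\alpha'}\big(N(-t,0],N(0,t]\big).\end{aligned}\tag{1}$$

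Appendices A and C show that the limits exist and that both series converge near zero. The rate is $\lambda=\nabla\psi(0)$, and the long-run covariance $C=\nabla^2\psi(0)$ is positive definite. Set $Z_j=(\Delta C)^{-1/2}(X_j-\lambda\Delta)$.

For a polynomial $A$ in one or more $d$-vectors, write $A(C^{-1/2}y_1,C^{-1/2}y_2,\ldots)=\sum_\alpha a_\alpha y^\alpha$ and define

$$\|A\|^2=\sum_\alpha\alpha!\,a_\alpha^2,\qquad H_A=\sum_\alpha a_\alpha\mathrm{He}_\alpha.\tag{2}$$

Here $\mathrm{He}_\alpha$ are the probabilists' Hermite polynomials. Thus $\|A\|$ is the $L^2$ norm of $H_A$ under the standard Gaussian law.

Table 1: Observation time needed for a fixed error probability. In each row, the stated term is the leading discrepancy.

| Distinction | Leading discrepancy | Attaining statistic | Time |
|---|---|---|---|
| Long-run skewness | Cubic term of $\psi$ | Cubic in single bins | $\Delta^2$ |
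| Arrow of time, $d\ge2$ | Quadratic term of $B$ | Signed areas | $\Delta^3$ |
| Arrow of time, $d=1$ | Cubic term of $B$ | Cubed increments | $\Delta^4$ |
| Arrow of order $k$ | Degree-$k$ term of $B$ | Polynomial in adjacent bins | $\Delta^{k+1}$ |

## 3 EXACT INFORMATION AT COARSE RESOLUTION

**Theorem 2 (The coarse-resolution law).** *Let $P,Q$ satisfy (R1) and (R2). Suppose that, for an integer $r\ge1$,*

$$\psi_P-\psi_Q=F(u)+O(|u|^{r+3}),\qquad B_P-B_Q=A(u,v)+O(|(u,v)|^{r+1}),$$

*where $F$ and $A$ are homogeneous of degrees $r+2$ and $r$, and either may be zero. Put $A^\circ(u)=A(u,u)$ and*

$$J=\|F\|^2+\|A^\circ\|^2+\|A\|^2.\tag{3}$$

*(a) If $\Delta\to\infty$ and $n\Delta^{-r}\to\gamma\in(0,\infty)$, then $R^*_{n,\Delta}\to\Phi(-\sqrt{\gamma J}/2)$. If $J>0$, then*

$$\sup_{n\ge1}\left|R^*_{n,\Delta}-\Phi\!\left(-\tfrac12\sqrt{nJ/\Delta^r}\right)\right|\longrightarrow0.\tag{4}$$

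*(b) If $J>0$, the first limit in (a) is attained by comparing*

$$S_n=\sum_{j=1}^{n-1}\big\{H_{F-A^\circ}(Z_j)+H_A(Z_j,Z_{j+1})\big\}\tag{5}$$

*with the midpoint of its two expectations.*

*(c) If $Q$ also satisfies (R3), then*

$$\sigma_\Delta(P\|Q)=\frac{J+o(1)}{2\Delta^{r+1}}.\tag{6}$$

The two processes are fixed, and neither needs to be close to a Poisson process. When their rates and covariances agree, there are only two cases. Either exactly one $r$ has $J>0$, or both series coincide and no record of polynomial length separates the processes as $\Delta\to\infty$. The pair $(\psi,B)$ therefore describes completely what coarse counts can distinguish at polynomial cost.

The series $B$ has no term of degree below two. Any two processes with the same bulk series consequently need observation time of order at least $\Delta^3$. For a Hawkes network, $\psi$ depends only on the baselines and the integrated kernels. The barrier thus applies to every change of kernel shape or delay.

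Appendices D and E prove the theorem. Discarding every $(m+1)$st bin bounds the information from below. Splitting those bins bounds it from above. The bounds meet as $m\to\infty$.

## 4 THE ARROW OF TIME DECAYS AT LEAST CUBICALLY

Let $\check P$ be the time reversal of $P$. Its count law is that of $(X_n,\ldots,X_1)$. Define the *order* $k$ of the arrow as the lowest degree occurring in $B(u,v)-B(v,u)$, and let $A_k$ be the homogeneous part of that degree. Set $k=\infty$ when $B$ is symmetric. From now on, $\sigma_\Delta=\sigma_\Delta(P\|\check P)$.

**Theorem 3 (Universal decay of irreversibility).** *Assume (R1)–(R3). Then $k\ge2$, and $k\ge3$ when $d=1$. If $k<\infty$, then*

$$\sigma_\Delta\sim\frac{\|A_k\|^2}{2\Delta^{k+1}}.\tag{7}$$

*The optimal error for orienting the record obeys (4) with $r=k$ and $J=\|A_k\|^2$. When $n\Delta^{-k}\to\gamma\in(0,\infty)$, the sign of $\sum_jH_{A_k}(Z_j,Z_{j+1})$ attains it. If $k=\infty$, then $\sigma_\Delta=O(\Delta^{-K})$ for every $K$.*

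Consider any rule that reports one of two directions and changes its answer when the record is reversed. The probability of either answer under $P$ is the equal-prior error of a test between $P$ and $\check P$. Both answers therefore have probability tending to $1/2$ when the observation time is $o(\Delta^3)$. This includes rules designed with complete knowledge of the model.

The two leading cases have a simple form. Write the quadratic part of $B$ as $u^\top B_2v$ and put $\Omega=B_2-B_2^\top$. In terms of the covariance measure $c_{ij}(dt)$ between type $i$ at zero and type $j$ at lag $t$,

$$\Omega_{ij}=\int_{\mathbb R}t\,c_{ij}(dt).$$

For $d=1$, let $b_{21}$ and $b_{12}$ be the limiting cumulants in (1) with $(\alpha,\alpha')=(2,1)$ and $(1,2)$.

**Corollary 4 (Two classical statistics are optimal).** *Under the assumptions of Theorem 3:*

1. *If $\Omega\ne0$, then $k=2$ and $J=\|C^{-1/2}\Omega C^{-1/2}\|_F^2$. For $d=2$, an attaining statistic is $\Omega_{12}$ times the signed area of the closed polygon with vertices $X_1,\ldots,X_n$.*
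2. *If $d=1$ and $b_{21}\ne b_{12}$, then $k=3$ and $J=(b_{21}-b_{12})^2/C^3$. An attaining statistic is $(b_{21}-b_{12})\sum_j(X_{j+1}-X_j)^3$.*

These two tests depend on the model only through one sign. They require no estimate of a rate, kernel, or hidden state.

**Proposition 5 (Every order occurs).** *For each integer $k\ge3$, some one-type Poisson cluster process satisfying (R1)–(R3) has order $k$. Some irreversible process in the same class has $k=\infty$.*

Order two occurs in the next section.

**Why conservation laws must be excluded.** Take rate-one clusters with points at offsets $0,1,3$, and no other events. This process satisfies (R1) and has $C>0$. Every cycle count is divisible by three. Appendix F shows that, for all $\Delta>3$,

$$\mathbb E\sin\frac{2\pi(X_2-X_1)}3=-e^{-27/2}\sin\frac{3\sqrt3}2\ne0.\tag{8}$$

A number of bins independent of $\Delta$ therefore reveals its arrow. A nondegenerate Gaussian limit and control of all cumulants do not suffice for Theorem 3.

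## 5 HAWKES NETWORKS AND HIDDEN MARKOV DYNAMICS

Let $h_{ij}$ describe the effect of type $j$ on type $i$. Put $R=(I-\int h)^{-1}$, $L=\int t\,h(t)\,dt$, and $D=\operatorname{diag}\lambda$.

**Corollary 6 (Hawkes constants at every stable strength).** *For the networks in Proposition 1,*

$$\lim_{\Delta\to\infty}\Delta^3\sigma_\Delta=\tfrac12\|W-W^\top\|_F^2,\qquad W=D^{-1/2}LRD^{1/2}.\tag{9}$$

*For one type with $h(t)=(a/\theta)e^{-t/\theta}$ and $0<a<1$,*

$$\sigma_\Delta\sim\frac{\theta^2a^4(3-2a)^2}{72\,\lambda\,(1-a)^2\,\Delta^4}.\tag{10}$$

For the feed-forward family of Anonymous (2027) with an exponentially decaying kernel, (9) equals $a^2\mu_h^2$. This is $a^2/2$ times their Fisher constant. Their calculation at zero excitation thus gives the exact coarse-resolution information in temporal order at every amplitude. Their reverse model exchanges labels, which at fixed amplitude also changes $C$ and supplies additional evidence through dispersion.

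The next result bounds the cubic constant without specifying the dynamics. Say that a stationary Markov process has relaxation time at most $t_{\rm rel}$ if its semigroup satisfies $\|e^{t\mathcal L}f\|_2\le e^{-t/t_{\rm rel}}\|f\|_2$ for centered $f$. For a finite chain, the best value is the inverse spectral gap of the symmetrized generator.

**Theorem 7 (A sharp ceiling on visible irreversibility).** *For a Cox process as in Proposition 1 whose hidden dynamics have relaxation time at most $t_{\rm rel}$,*

$$\lim_{\Delta\to\infty}\Delta^3\sigma_\Delta\le\lfloor d/2\rfloor\,t_{\rm rel}^2.\tag{11}$$

*The constant cannot be reduced for any $d$.*

The ceiling does not involve the number of hidden states, the emission rates, or the true entropy production. Stronger driving cannot raise the visible arrow above it.

## 6 DISCUSSION

At every polynomial scale, coarse counts retain temporal order only through the asymmetry of the boundary series. Its lowest term fixes the exponent, the constant, and an optimal statistic. In the regime of Theorem 2, longer lags and more expressive decoders cannot improve the limiting error.

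The results are asymptotic for fixed processes and do not quantify how large $\Delta$ must be. They require exponential moments, whereas the tangent calculation of Anonymous (2027) needs only a finite mean lag. Heavy tails, near-critical limits, and a classification of processes with conservation laws are not treated here.

## REFERENCES

Anonymous. Directional information in temporally aggregated Hawkes processes. Under review at ICLR, 2027.

M. Aznagulov. The spectral cost of detecting nonequilibrium at finite temporal resolution. arXiv:2609.37205, 2026.

K. N. Berk. A central limit theorem for $m$-dependent random variables with unbounded $m$. *Annals of Probability*, 1:352–354, 1973.

A. Bhandari. Measuring the arrow of time: Identification, estimation, and inference for directional structure in multivariate time series. arXiv:2608.13431, 2026.

S. G. Bobkov, G. P. Chistyakov, and F. Götze. Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. *Annals of Probability*, 41:2479–2512, 2013.

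M. Costa, C. Graham, L. Marsalle, and V. C. Tran. Renewal in Hawkes processes with self-excitation and inhibition. *Advances in Applied Probability*, 52:879–915, 2020.

A. Ghanta, J. C. Neu, and S. Teitsworth. Fluctuation loops in noise-driven linear dynamical systems. *Physical Review E*, 95:032128, 2017.

A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *Journal of Applied Probability*, 11:493–503, 1974.

R. Kawai, J. M. R. Parrondo, and C. Van den Broeck. Dissipation: The phase-space perspective. *Physical Review Letters*, 98:080602, 2007.

C. Kresin, Y. Tang, B. Baeumer, and T. Wang. Orientation in Poisson cluster processes via imaginary bispectra. arXiv:2605.13004, 2026.

P. Ney and E. Nummelin. Markov additive processes I. Eigenvalue properties and limit theorems. *Annals of Probability*, 15:561–592, 1987.

N. Ohga, S. Ito, and A. Kolchinsky. Thermodynamic bound on the asymmetry of cross-correlations. *Physical Review Letters*, 131:077101, 2023.

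J. B. Ramsey and P. Rothman. Time irreversibility and business cycle asymmetry. *Journal of Money, Credit and Banking*, 28:1–21, 1996.

É. Roldán and J. M. R. Parrondo. Estimating dissipation from single stationary trajectories. *Physical Review Letters*, 105:150607, 2010.

W. L. Smith. On the cumulants of renewal processes. *Biometrika*, 46:1–29, 1959.

G. C. Tiao. Asymptotic behaviour of temporal aggregates of time series. *Biometrika*, 59:525–531, 1972.

## A NOTATION AND THE RENEWAL DENSITY

A quantity is *negligible* if it is $O(\Delta^{-K})$ for every $K$. Positive constants $c,c'$ may change between lines and may depend on the processes and a fixed block length $m$. They never depend on $\Delta$ or $n$. Put $\kappa=1/\mathbb E\tau$. Cycle counts and the number of regenerations in a unit interval have all moments. Stationarity and Minkowski's inequality therefore give $\mathbb E|N(0,t]|^q=O(t^q)$ as $t\to\infty$, for every $q\ge1$.

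Zero divides the cycle covering it into a past part and a future part. Denote their lengths by $a^-,a^+$ and their counts by $Y^-,Y^+$. This cycle is length-biased, so it also has exponential moments. Define analytic functions near zero by

$$\begin{gathered}\mathbb Ee^{u\cdot Y-\psi(u)\tau}=1,\qquad \Gamma(u,v)=\mathbb E\,e^{u\cdot Y^--\psi(u)a^-+v\cdot Y^+-\psi(v)a^+},\\ B(u,v)=\log\frac{\Gamma(u,v)}{\Gamma(u,0)\Gamma(0,v)}.\end{gathered}\tag{12}$$

The implicit function theorem gives $\psi$. Lemma 12 will show that these definitions agree with (1).

Differentiation gives $\lambda=\kappa\mathbb EY$ and $C=\kappa\operatorname{Cov}(Y-\lambda\tau)$. If $v^\top Cv=0$, then $v\cdot Y=(v\cdot\lambda)\tau$ almost surely. Since $Y$ is discrete and $\tau$ has a density, both sides vanish. Condition (R2) then forces $v=0$. It also gives $\lambda_i>0$ for all $i$.

Fix a smooth even cutoff $0\le\chi\le1$ that equals one near zero. Choose its support small enough for (12) to apply and for $\operatorname{Re}\psi(is)\le-c|s|^2$ to hold there. Let $U^*\le U$ be the contribution to $U$ from two or more cycles.

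**Lemma 8 (Renewal asymptotics).** *Uniformly in $t\ge0$ and $s\in[-\pi,\pi]^d$,*

$$\kappa^{-1}\sum_xU^*(t,x)e^{is\cdot x}=\chi(s)\frac{e^{t\psi(is)}}{\Gamma(is,is)}+O(e^{-ct}).\tag{13}$$

*Proof.* Put $G(\zeta,s)=\mathbb Ee^{-\zeta\tau+is\cdot Y}$. For $\operatorname{Re}\zeta>0$, the sum in (13) has Laplace transform $G^2/(1-G)$.

If $f$ is the density of $\tau$, then $e^{ct}f(t)\in L^1\cap L^2$ for small $c$. By Plancherel's theorem, $G$ is uniformly square-integrable on vertical lines in $-c\le\operatorname{Re}\zeta\le1$. The Riemann–Lebesgue lemma, applied to a compact family in $L^1$, gives $G\to0$ uniformly there as $|\operatorname{Im}\zeta|\to\infty$.

Suppose $G(\zeta,s)=1$ with $\operatorname{Re}\zeta\ge0$. Then $\operatorname{Re}\zeta=0$ and $s\cdot Y-\tau\operatorname{Im}\zeta\in2\pi\mathbb Z$ almost surely. The density of $\tau$ forces $\zeta=0$, and (R2) forces $s=0$.

After decreasing $c$, Rouché's theorem shows that for small $s$ the only zero of $1-G$ in $\operatorname{Re}\zeta\ge-c$ is the simple zero $\psi(is)$. For all other $s$, compactness gives a common zero-free half-plane $\operatorname{Re}\zeta\ge-c'$. Shift the inversion contour to the left. The remaining integral is exponentially small. For small $s$, with $u=is$, the residue is

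$$\frac{e^{t\psi(u)}}{\mathbb E[\tau e^{u\cdot Y-\psi(u)\tau}]}=\frac{\kappa e^{t\psi(u)}}{\Gamma(u,u)}.$$

Inserting $\chi$ changes it by an exponentially small amount. □

We also need an exact identity. The *stretch* over an interval consists of all cycles meeting that interval, with their positions. Write $a^-$ and $a^+$ for its overhangs at the two ends. Consider intervals $I_1<\cdots<I_M$ separated by gaps of length $\Delta$. They may be single points, and the outer two may be half-lines. Let $x_l$ be the total count of complete cycles inside gap $l$. On the event that every gap contains a complete cycle, the stretches $S_l$ and the counts $x_l$ have joint measure

$$\prod_{l=1}^MP(dS_l)\ \prod_{l=1}^{M-1}\kappa^{-1}U(\Delta-a_l^+-a_{l+1}^-,x_l),\tag{14}$$

where each $P(dS_l)$ is a stationary marginal and $U(t,\cdot)=0$ for $t<0$.

Indeed, a stationary stretch is obtained by starting fresh cycles from a point of intensity $\kappa$ and requiring the first cycle to cover the left endpoint. Given the preceding stretch, the intensity of such a starting point with intervening count $x_l$ is $U$ in place of $\kappa$. If every gap is required to contain at least two complete cycles, the same identity holds with $U^*$.

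## B LOCAL EXPANSIONS

Let $\Psi,b$ be real power series converging near zero in a fixed dimension $e$. Suppose both vanish at zero and $\Sigma=\nabla^2\Psi(0)$ is positive definite. With a cutoff $\chi$ as above, let $f_t$ be the real signed sequence on $\mathbb Z^e$ with Fourier transform

$$\chi(s)\exp\{t\Psi(is)+b(is)\}.\tag{15}$$

Put $\varepsilon=t^{-1/2}$ and $z=(t\Sigma)^{-1/2}(x-t\nabla\Psi(0))$. Let $\varphi$ be the standard Gaussian density.

**Lemma 9 (Expansion to every order).** *There are polynomials $\pi_l$ such that, for every $K$,*

$$f_t(x)=\frac{\varepsilon^e}{\sqrt{\det\Sigma}}\left[\varphi(z)\Big\{1+\sum_{l=1}^{K-1}\varepsilon^l\pi_l(z)\Big\}+O\big(\varepsilon^K(1+|z|)^{-K}\big)\right].\tag{16}$$

*For $t$ comparable to $\Delta$, the part of $f_t$ where $f_t<0$ or $|z|>\log\Delta$ is negligible in every polynomially weighted $\ell^1$ norm.*

*Proof.* After a change of variables, the bracket is the inverse Fourier transform of

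$$\chi(\varepsilon\Sigma^{-1/2}s)\exp\big\{\varepsilon^{-2}[\Psi(\varepsilon u)-\varepsilon u\cdot\nabla\Psi(0)]+b(\varepsilon u)\big\},\qquad u=i\Sigma^{-1/2}s.\tag{17}$$

This function extends smoothly to $\varepsilon=0$, where it equals $e^{-|s|^2/2}$. Each derivative in $(\varepsilon,s)$ is bounded by a polynomial times $e^{-c|s|^2}$. It is therefore a smooth function of $\varepsilon\in[0,1]$ with values in Schwartz space. Its Taylor coefficients are polynomials times $e^{-|s|^2/2}$. Taylor's theorem and Fourier inversion give (16).

For large $\Delta$, the main term is positive on $|z|\le\log\Delta$ and negligible outside. Since $K$ is arbitrary, the last assertion follows. □

From here on, $\varepsilon=\Delta^{-1/2}$. Say that probability laws $p_\Delta$ have *symbol* $(\Psi,b)$ if their $q$th absolute moments are $O(\Delta^q)$ for every $q$, and their characteristic functions differ negligibly and uniformly from (15) at $t=\Delta$.

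In that case $p_\Delta-f_\Delta$ is negligible in every polynomially weighted $\ell^1$ norm. Fourier inversion gives this on $|x|\le\Delta^2$, and the moment bounds and Lemma 9 give it outside. Hence (16) also holds for $p_\Delta$. Its cumulants equal the derivatives of $\Delta\Psi+b$ at zero up to negligible errors.

**Lemma 10 (Comparison of two symbols).** *Suppose $p,q$ have symbols $(\Psi,b)$ and $(\Psi',b')$, where for some $r\ge1$*

$$\varepsilon^{-2}(\Psi-\Psi')(\varepsilon u)+(b-b')(\varepsilon u)=\varepsilon^r\mathcal A(u)+O(\varepsilon^{r+1}).$$

*Use $\Sigma$ in place of $C$ in (2). Set $K_0=8r+20$, $\mathcal Z=\{x:\varphi(z)\ge\varepsilon^{K_0}\}$, and $\ell=\mathbf 1_{\mathcal Z}\log(p/q)$. Then $p(\mathcal Z^c)+q(\mathcal Z^c)=O(\varepsilon^{K_0/2})$, $\sup|\ell|\to0$, and*

$$\mathbb E_p\ell=\tfrac12\varepsilon^{2r}\{\|\mathcal A\|^2+o(1)\}.\tag{18}$$

*For every polynomial $g$,*

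$$\mathbb E_pg(z)-\mathbb E_qg(z)=\varepsilon^r\Big\{\int gH_{\mathcal A}\varphi+o(1)\Big\}.\tag{19}$$

*For $M$ independent observations with $M\varepsilon^{2r}\to\gamma'\in(0,\infty)$, the optimal error tends to $\Phi(-\sqrt{\gamma'}\|\mathcal A\|/2)$.*

*Proof.* The two functions (17) have the same Taylor coefficients below order $r$. Their difference at order $r$ has inverse transform $H_{\mathcal A}\varphi$. Summing (16) against $g$ proves (19).

Outside $\mathcal Z$ we have $\varphi\le\varepsilon^{K_0/2}\varphi^{1/2}$, which gives the mass bound. Inside $\mathcal Z$ we have $|z|^2=O(\log\Delta)$. Taking $K>K_0+r$ in (16) yields $\ell=\varepsilon^r\{H_{\mathcal A}(z)+o(1)\}$ uniformly there. Thus $\sup|\ell|\to0$, and $\mathbb E\ell^2=\varepsilon^{2r}\{\|\mathcal A\|^2+o(1)\}$ under either law.

Both $\mathbb E_pe^{-\ell}$ and $\mathbb E_qe^\ell$ equal $1+O(\varepsilon^{K_0/2})$. Expanding the exponentials proves (18), and the same formula with the opposite sign under $q$.

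All $M$ observations lie in $\mathcal Z$ with probability tending to one. By Lindeberg's theorem, their log likelihood ratio tends to $\mathcal N(\pm v/2,v)$ with $v=\gamma'\|\mathcal A\|^2$. This gives the error limit. If $v=0$, the ratio tends to one and the error tends to $1/2$. □

## C SPLITTING A BIN

The next lemma places a product kernel underneath the renewal density while losing only negligible mass.

**Lemma 11 (Positive factorization).** *For large $\Delta$ and $t\in[\Delta/4,\Delta/2]$, there are subprobability laws $g_t^\pm$ on $\mathbb N^d$ such that*

$$g_t^+*g_{t'}^-\le\kappa^{-1}U(t+t',\cdot)\qquad\text{for all }t,t'\in[\Delta/4,\Delta/2].\tag{20}$$

*Their $q$th moments are $O(\Delta^q)$. Up to uniformly negligible errors, their Fourier transforms are, respectively,*

$$\chi(s)\frac{e^{t\psi(u)-B(u,u)/2}}{\Gamma(0,u)}\quad\text{and}\quad\chi(s)\frac{e^{t\psi(u)-B(u,u)/2}}{\Gamma(u,0)},\qquad u=is.\tag{21}$$

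*Under (R3), we may also require $g_t^\pm(x)\ge e^{-c(\Delta+|x|)^2}$ on $\mathbb N^d$.*

*Proof.* Let $f_t^\pm$ be the signed sequences with transforms exactly (21). By (12), the transform of $f_t^+*f_{t'}^-$ is $\chi^2e^{(t+t')\psi}/\Gamma(u,u)$. Lemma 8 shows that this convolution differs from $\kappa^{-1}U^*(t+t',\cdot)$ by an exponentially small amount in supremum norm.

Choose a negligible $\eta>0$ that bounds this difference and the negative masses of all $f_t^\pm$. Lemma 9 permits this choice. Obtain $\tilde f_t^\pm$ by keeping only entries that are at least $\eta^{1/3}$ and have $|z|\le\log\Delta$. The discarded $\ell^1$ mass is negligible, because that region contains polynomially many points. The retained points lie in $\mathbb N^d$ and have size $O(\Delta)$. Moreover,

$$\kappa^{-1}U(t+t',\cdot)\ge\tilde f_t^+*\tilde f_{t'}^--c\eta.$$

Every nonzero value of this convolution is at least $\eta^{2/3}$. Hence

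$$\kappa^{-1}U(t+t',\cdot)\ge(1-c\eta^{1/3})\,\tilde f_t^+*\tilde f_{t'}^-.$$

Multiplying each sequence by one minus a suitable negligible quantity gives (20) and total mass at most one.

Under (R3), add $\omega(x)=e^{-c_1(\Delta+|x|)^2}$, $x\in\mathbb N^d$, to both sequences before this last step. Each of the three new convolution terms is at most $c'e^{-c\,c_1(\Delta+|x|)^2}$, with $c$ independent of $c_1\ge1$. For large $c_1$, their sum is at most $e^{-\Delta}\kappa^{-1}U(t+t',x)$. The same rescaling then applies. □

Fix $m\ge1$. Take the stationary stretch over $[0,m\Delta]$, restricted to overhangs $a^\pm\le\Delta/4$, and let $Y^\pm$ be the counts in these overhangs. Independently draw $\xi^\pm$ with weights $g^\pm_{\Delta/2-a^\pm}$. Define a *block* by

$$V=(Y^-+\xi^-,\ X_1,\ldots,X_m,\ Y^++\xi^+).$$

Its law $\beta$ has mass one minus a negligible quantity. Let $\bar\beta$ be the normalized law. To *join* blocks, add the last coordinate of each to the first coordinate of the next, and discard the two outermost coordinates.

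**Lemma 12 (Independent blocks).**

*(a) The law of $M(m+1)-1$ consecutive counts dominates the image of $\beta^{\otimes M}$ under joining. Its total-variation distance from the image of $\bar\beta^{\otimes M}$ is at most $M$ times a negligible quantity.*

*(b) With $w_0=w_{m+1}=1/2$ and all other $w_j=1$, the law $\bar\beta$ has symbol*

$$\Psi=\sum_{j=0}^{m+1}w_j\psi(u_j),\qquad b=\sum_{j=0}^mB(u_j,u_{j+1})-\sum_{j=0}^{m+1}w_jB(u_j,u_j).\tag{22}$$

*Setting $u_0=u_{m+1}=0$ gives a symbol for $(X_1,\ldots,X_m)$. In particular, (1) and (12) agree.*

*(c) Under (R3), $\beta(v)\ge e^{-c(\Delta+|v|)^2}$ for every $v\in\mathbb N^{d(m+2)}$.*

*Proof.* For (a), apply (14) to intervals of $m$ bins separated by single bins. Restrict all overhangs to at most $\Delta/4$ and use (20) in each gap. The count in a gap is the sum of the two overhang counts and $x_l$, as required by joining. The dominated measure has mass at least $1-M(1-|\beta|)$, which gives the distance bound.

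For (b), apply (14) with $U^*$ to the points $0,\Delta,\ldots,m\Delta$. Restrict all overhangs to at most $\Delta/4$. By (13) at $s=0$, the omitted probability is exponentially small. In the characteristic function, substitute (13) for each full bin and (21) for the two ends. All factors are bounded, so the total error is negligible. Exponential moments then allow removal of the overhang restrictions.

The cycles at different boundaries now integrate independently. With $u_j=is_j$, the result is $\prod_j\chi(s_j)$ times

$$e^{\Delta\Psi}\ \frac{e^{-B(u_0,u_0)/2}}{\Gamma(u_0,0)}\cdot\frac{\prod_{j=0}^m\Gamma(u_j,u_{j+1})}{\prod_{j=1}^m\Gamma(u_j,u_j)}\cdot\frac{e^{-B(u_{m+1},u_{m+1})/2}}{\Gamma(0,u_{m+1})}.$$

Substitute $\Gamma(u,v)=e^{B(u,v)}\Gamma(u,0)\Gamma(0,v)$. Every factor $\Gamma$ cancels, leaving (22). This cancellation makes the symbol independent of the choice of regeneration times.

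The interior marginal of $\bar\beta$ differs negligibly from the stationary count law, which therefore has the stated symbol. Reading off its cumulants for $m=1,2$ gives (1).

For (c), place a unit interval at distance $t_0$ on each side of every boundary $j\Delta$, $0\le j\le m$. Let $\Xi$ count the tuples of regeneration times, one from each interval, with the following two properties. The cycles between the pair around each boundary are empty. The cycles between the pair inside bin $j$ have total count $v_j$.

The mean of $\Xi$ is an integral of $\kappa$ times $2m+1$ renewal densities. Thus (R3) gives $\mathbb E\Xi\ge e^{-c(\Delta+|v|)^2}$. Also $\mathbb E\Xi^2\le c'$, because regeneration counts in unit intervals have all moments. Cauchy–Schwarz gives $\mathbb P(\Xi>0)\ge(\mathbb E\Xi)^2/c'$. On this event the interior counts are correct and the two overhangs are short and empty. The lower bound on $g^\pm$ supplies the remaining two coordinates. □

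Apply Lemma 10 to the blocks of $P$ and $Q$. By (22), their leading discrepancy is

$$\mathcal A=\sum_{j=0}^{m+1}w_j(F-A^\circ)(u_j)+\sum_{j=0}^mA(u_j,u_{j+1}).$$

Every monomial of $A$ involves both arguments, and $F$ and $A^\circ$ have different degrees. All these terms are therefore orthogonal. It follows that

$$\|\mathcal A\|^2=\begin{cases}mJ+c_*&\text{for a block},\\ mJ-\|A\|^2&\text{for }(X_1,\ldots,X_m),\end{cases}\tag{23}$$

where the end correction $c_*$ does not depend on $m$.

## D PROOF OF THE TESTING LIMIT

Suppose $n\varepsilon^{2r}\to\gamma$.

**Lower bound on the error.** Take $M=\lceil(n+1)/(m+1)\rceil$. By Lemma 12(a), both count laws are, up to negligible errors, images of $M$ independent blocks under the same map. Observing the blocks can only reduce the error. Lemma 10 and (23) give

$$\liminf R^*_{n,\Delta}\ge\Phi\left(-\frac12\sqrt{\gamma\,\frac{mJ+c_*}{m+1}}\right).$$

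Let $m\to\infty$. This proves the required lower bound and settles the case $J=0$.

**Attainment.** Let $J>0$, and let $T_j$ be the $j$th summand of (5). For two bins, the leading discrepancy is $(F-A^\circ)(u)+(F-A^\circ)(v)+A(u,v)$. Equation (19) and orthogonality give

$$\mathbb E_PT_j-\mathbb E_QT_j=\varepsilon^r\{J+o(1)\}.$$

Under either hypothesis, replace the record by joined independent blocks with $m=1$. The total-variation error is negligible. Every fixed polynomial moment of a fixed number of consecutive counts also changes negligibly, by Cauchy–Schwarz and the moment bounds. The variables $T_j$ now have a fixed dependence range.

By (16) and (22), joint moments of consecutive $Z_j$ converge to those of independent standard Gaussians. Under that limit the $T_j$ are uncorrelated and have variance $J$. Thus their fourth moments are bounded and $n^{-1}\operatorname{Var}S_n\to J$.

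A triangular array with fixed dependence range, bounded fourth moments, and a positive limiting variance per term obeys the central limit theorem (Berk, 1973). Hence $(S_n-\mathbb ES_n)/\sqrt{nJ}$ is asymptotically standard normal under each hypothesis. The two standardized means differ by $\sqrt{\gamma J}+o(1)$. The midpoint test has limiting error $\Phi(-\sqrt{\gamma J}/2)$.

Finally, $R^*_{n,\Delta}$ is nonincreasing in $n$ and lies in $[0,1/2]$. Its limit is continuous in $\gamma$ and decreases from $1/2$ to zero. Pointwise convergence therefore implies (4). This proves Theorem 2(a) and (b). □

## E PROOF OF THE RELATIVE-ENTROPY RATE

Here $n\to\infty$ before $\Delta\to\infty$, so a total-variation approximation is insufficient. We bound the cost of exceptional bins directly.

### E.1 UPPER BOUND

Under $P$, split every $(m+1)$st bin as follows. Suppose the bin contains a complete cycle and both adjacent overhangs are at most $\Delta/4$. Let $x$ be the count of its complete cycles. Choose a decomposition $x=\xi^++\xi^-$ with probability

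$$\frac{g^+_{\Delta/2-a^+}(\xi^+)\,g^-_{\Delta/2-a^-}(\xi^-)}{\kappa^{-1}U(\Delta-a^+-a^-,x)}.$$

By (20), these probabilities sum to at most one. If a decomposition is chosen, call the split successful and add each part to its overhang count. In every other case, assign the entire bin count to the block on the left.

This produces blocks $V_1,\ldots,V_M$ that join exactly to the observed record. Lemma 12(a) for $Q$, the log-sum inequality, and the chain rule give

$$\mathrm{KL}(P_{n,\Delta}\|Q_{n,\Delta})\le\sum_{l=1}^M\mathbb E_P\,\mathrm{KL}\big(P(V_l\in\cdot\mid V_{<l})\,\big\|\,\beta_Q\big).\tag{24}$$

Let $E_l$ be the event that both splits adjacent to block $l$ succeed. Apply (14) to that block and the two half-lines around it. The splitting probabilities cancel the two renewal factors, leaving a product measure. Consequently $P(E_l^c)$ is negligible, uniformly in $l$. Given $E_l$ and $V_{<l}$, the block $V_l$ has law exactly $\bar\beta_P$.

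Use convexity of relative entropy to separate $E_l$ from its complement. For any discrete probability law $p$, we have $\mathrm{KL}(p\|\beta_Q)\le\mathbb E_p[-\log\beta_Q]$. By Lemma 12(c), each term of (24) is therefore at most

$$\mathrm{KL}(\bar\beta_P\|\beta_Q)+c\,\mathbb E_P\big[\mathbf 1_{E_l^c}(\Delta+|V_l|)^2\big].$$

The second term is negligible by Cauchy–Schwarz, since $|V_l|$ is bounded by the total count in $m+2$ bins. Normalizing $\beta_Q$ changes the first term negligibly.

In $\mathrm{KL}(\bar\beta_P\|\bar\beta_Q)$, the contribution of $\mathcal Z$ is (18). By Lemma 12(c) and Cauchy–Schwarz, its complement contributes at most $O(\varepsilon^{K_0/4}\Delta^2)=o(\varepsilon^{2r})$. Therefore

$$\limsup_{\Delta\to\infty}\Delta^{r+1}\sigma_\Delta(P\|Q)\le\frac{mJ+c_*}{2(m+1)}.\tag{25}$$

### E.2 LOWER BOUND

Keep $M=\lfloor n/(m+1)\rfloor$ groups of $m$ bins, separated by single bins. Let $\ell_l$ be the function $\ell$ of Lemma 10 evaluated on group $l$. For large $\Delta$, $|\ell_l|\le1$ and $\mathbb E_Qe^{\ell_l}=1+O(\varepsilon^{K_0/2})$.

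Let $a_l$ be the right overhang of group $l$. Let $\mathcal F_l$ contain the history through the end of that overhang. For a small fixed $c_2>0$,

$$\mathbb E_Q[e^{c_2a_{l+1}}\mid\mathcal F_l]\le c+e^{c_2(a_l-\Delta)}.$$

The second term covers the case in which the same cycle is still running. Otherwise the overhang belongs to a fresh cycle. Its exponential moment is bounded because the renewal density is bounded, by (R1) and Lemma 8.

Put $\Upsilon(a)=1+e^{c_2(a-\Delta/4)}$. We claim that

$$\mathbb E_Q[e^{\ell_{l+1}}\Upsilon(a_{l+1})\mid\mathcal F_l]\le\{1+O(\varepsilon^{K_0/2})\}\,\Upsilon(a_l).\tag{26}$$

If $a_l\le\Delta/2$, then (13) and (14) show that the conditional law of the next group is exponentially close to its stationary law. The additional part of $\Upsilon$ contributes $O(e^{-c_2\Delta/4})$, so (26) holds. If $a_l>\Delta/2$, the left side is at most $c\{1+e^{c_2(a_l-5\Delta/4)}\}$. This is below $\Upsilon(a_l)$ for large $\Delta$.

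Iterating (26) gives $\log\mathbb E_Qe^{\sum_l\ell_l}\le O(M\varepsilon^{K_0/2})+O(1)$. Now use the variational inequality

$$\mathrm{KL}(P_{n,\Delta}\|Q_{n,\Delta})\ge\mathbb E_P\sum_l\ell_l-\log\mathbb E_Qe^{\sum_l\ell_l}.$$

Equations (18) and (23) yield

$$\liminf_{\Delta\to\infty}\Delta^{r+1}\sigma_\Delta(P\|Q)\ge\frac{mJ-\|A\|^2}{2(m+1)}.$$

Letting $m\to\infty$ here and in (25) proves Theorem 2(c). □

## F PROOFS FOR TIME REVERSAL

**Theorem 3.** Reflecting each cycle preserves $(\tau,Y)$ and hence (R1)–(R3). By (1), reversal preserves $\psi$ and replaces $B(u,v)$ by $B(v,u)$. Every monomial of $B$ involves both arguments, so $k\ge2$. For $d=1$, the only quadratic monomial is the symmetric term $uv$.

Apply Theorem 2 with $r=k$, $F=0$, and $A=A_k$. Antisymmetry gives $A^\circ=0$. It also makes the two expectations of (5) opposite, so the threshold is zero. If $k=\infty$, apply (6) with $J=0$ for every $r$. □

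**Corollary 4.** For $A_2=u^\top\Omega v$, definition (2) gives the stated Frobenius norm and the summand $Z_j^\top C^{-1/2}\Omega C^{-1/2}Z_{j+1}$. In dimension two, this is a positive multiple of $\Omega_{12}\det(Z_j,Z_{j+1})$. Closing the polygon adds $O_P(1)$. The sign of its area is unchanged by centering and standardizing.

For one type, $A_3=\tfrac12(b_{21}-b_{12})(u^2v-uv^2)$. Its squared norm is $(b_{21}-b_{12})^2/C^3$. Telescoping gives

$$\sum_j\{(Z_j^2-1)Z_{j+1}-Z_j(Z_{j+1}^2-1)\}=\tfrac13\sum_j(Z_{j+1}-Z_j)^3+O_P(1).$$

Both end corrections vanish on the $\sqrt n$ scale. □

**Proposition 5.** Consider one-type clusters arriving at rate $\mu$, each with $q$ points and mean consecutive gaps $s_1,\ldots,s_{q-1}$. The number of clusters having exactly $l$ points before zero and $q-l$ after zero is Poisson with mean $\mu s_l$. With $x=e^u$ and $y=e^v$,

$$B(u,v)=\mu\sum_{l=1}^{q-1}s_l(x^l-1)(y^{q-l}-1).\tag{27}$$

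Take $q=l+l'$ and let all gaps equal one, except that gap $l$ equals two. This cluster contributes

$$\mu\{(x^l-1)(y^{l'}-1)-(x^{l'}-1)(y^l-1)\}$$

to $B(u,v)-B(v,u)$. Exchanging $l$ and $l'$ changes the sign, and contributions add under independent superposition. We can therefore realize every antisymmetric polynomial in $(x,y)$ that vanishes at $x=1$. Choose

$$(x-1)^{k-1}(y-1)-(x-1)(y-1)^{k-1},$$

which has order exactly $k$ for $k\ge3$. Adding singleton clusters ensures (R3) and leaves $B$ unchanged.

For $k=\infty$, use singletons and three-point clusters whose first gap is one and whose second gap is uniform on $(0,2)$. Equation (27) is symmetric. The third factorial cumulant measure records the ordered pair of gaps and changes under reversal. □

**Equation (8).** Let $\xi_j$ count the points before $j\Delta$ in clusters that straddle $j\Delta$. For $\Delta>3$, these variables are independent. Each is distributed as an independent sum $\mathrm{Pois}(1)+2\,\mathrm{Pois}(2)$. Modulo three, $X_j\equiv\xi_j-\xi_{j-1}$, so $X_2-X_1\equiv\xi_0+\xi_1+\xi_2$. Since $\mathbb Ee^{2\pi i\xi_0/3}=e^{-9/2-i\sqrt3/2}$, cubing proves (8). Successive sine terms are bounded and 2-dependent. Chebyshev's inequality then gives a sufficient number of bins that does not depend on $\Delta$. □

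## G VERIFICATION AND CONSTANTS FOR THE MODEL CLASSES

### G.1 PROOF OF PROPOSITION 1

**Cluster processes.** Date each cluster by its first point. Call the process idle when all clusters born so far have finished. Regenerate whenever an independent unit-rate Poisson clock rings during an idle period. The density of $\tau$ is at most one.

Let $\varrho_j$ be the remaining time to complete all clusters born by time $j$. Let $\delta_j$ be the longest duration among clusters born in $(j-1,j]$, or zero if there are none. Then $\varrho_{j+1}\le\max(\varrho_j-1,\delta_{j+1})$, so for small $c$,

$$\mathbb E[e^{c\varrho_{j+1}}\mid\varrho_j]\le e^{-c}e^{c\varrho_j}+\mathbb Ee^{c\delta_1}.$$

This drift gives uniform exponential tails for the return times to a sufficiently large bounded set. From that set, with probability bounded below, no cluster is born until the process is idle and the clock rings within a further unit of time. Hence $\tau$ has an exponential moment.

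If $|Y|>y$, then either $\tau>cy$ or the clusters born in $(0,cy]$ have total size above $y$. For small $c$, both probabilities decay exponentially. This proves (R1). Finally, $U(t,x)$ is the probability of being idle at $t$ with count $x$. It is at least the Poisson probability that the only clusters born are the required singletons, which gives (R3).

A linear Hawkes network is a cluster process (Hawkes and Oakes, 1974). Its cluster size is the total progeny of a subcritical branching process with Poisson offspring and has an exponential moment. For small $c$, $\rho(\int e^{ct}h)<1$. Summing over generations shows that $\mathbb E\sum_{t\in\text{cluster}}e^{ct}<\infty$, which controls the duration.

**Cox and finite-memory processes.** In both cases there is a duration $t_1$ such that, from every state,

$$\mathbb P(\text{no events during }t_1,\ \text{final state}\in\cdot\,)\ge c\,\nu(\cdot)$$

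for a fixed probability law $\nu$. For a Cox process this follows from Doeblin's condition and bounded rates. For finite memory, take the state to be the recent history and $\nu$ to be concentrated on the empty history.

Alternate independent unit exponential waits with trials of length $t_1$. With probability $c$, a trial uses the displayed component and ends a cycle. Otherwise it uses the residual kernel. The cycles are independent and identically distributed, and their length has a bounded density and an exponential moment. Poisson domination gives an exponential moment for $Y$ as above. The minorization also makes the stationary law unique, so the construction represents the original process.

For (R3), require the first trial to succeed and end at $t$. During the preceding wait of length $s=t-t_1\ge1$, count $x$ has probability at least $e^{-c's}\prod_i(cs)^{x_i}/x_i!$.

**Transition counts.** Regenerate at clock rings in the specified state. Condition (R1) follows from finiteness and irreducibility. Concatenating the given closed paths produces any count $x$ in $q\le c|x|$ jumps. Following exactly this path during $(0,t]$ has probability at least $e^{-c't}(ct)^q/q!$. This proves (R3). □

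### G.2 PROOF OF COROLLARY 6

The centered Hawkes process is the convolution of its martingale innovations with $\mathcal R=I\delta_0+h+h*h+\cdots$. The innovations have covariance $D\,dt$. Also $\int\mathcal R=R$ and $\int t\,\mathcal R(dt)=RLR$. The zeroth and first moments of the covariance measure are therefore

$$C=RDR^\top,\qquad\Omega=RD(RLR)^\top-(RLR)DR^\top.$$

Whitening by $(RD^{1/2})^{-1}$ turns $\Omega$ into $W^\top-W$. This whitening differs from $C^{-1/2}$ by an orthogonal matrix. Theorem 2 with $r=2$ proves (9).

For (10), let $\mu$ be the baseline and $\Lambda_t$ the intensity. Let $K_t(u,y)$ be the joint cumulant series of $(N(0,t],\theta\Lambda_t)$. Dynkin's formula gives

$$\partial_tK_t=\mu y+\theta^{-1}(e^{u+ay}-1-y)\,\partial_yK_t.$$

The coefficient equations are triangular, and a coefficient of degree $j$ in $y$ relaxes at rate $j(1-a)/\theta$. Thus $\partial_yK_t$ converges coefficientwise to a limit $\partial_yK$, and $\partial_tK_t\to\psi(u)$.

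Let $p=p(u)$ solve $e^{u+ap}=1+p$ near zero, so that $1+p$ is the moment generating function of cluster size. Setting $y=p$ gives $\psi=\mu p$. Hence

$$\partial_yK=\theta\mu\left\{1-(1+p)\frac{e^{a(y-p)}-1}{y-p}\right\}^{-1}.\tag{28}$$

Given the past, the number of future children of past events is Poisson with mean $\theta(\Lambda_0-\mu)$. Each starts an independent cluster. Therefore $B(u,v)$ is the mixed part of $K(u,p(v))$.

Expand (28) in $(p,y)$, with $R=(1-a)^{-1}$ and $\lambda=\mu R$. The term in $py$ is symmetric. The coefficients of $p^2y$ and $py^2$ in $K$ are $\theta\lambda$ times

$$R\Big(\frac{a^3}6-\frac{a^2}2\Big)+R^2\Big(a-\frac{a^2}2\Big)^2\quad\text{and}\quad R\Big(\frac{a^2}4-\frac{a^3}6\Big)+\frac{R^2a^2}2\Big(a-\frac{a^2}2\Big).$$

These two expressions differ by $Ra^2(3-2a)/12$. Since $p(u)=Ru+O(u^2)$,

$$b_{21}-b_{12}=\theta\lambda R^4a^2(3-2a)/6.$$

Corollary 4 with $C=\lambda R^2$ gives (10). □

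### G.3 PROOF OF THEOREM 7

Let $f$ be the vector of emission rates and put $f_v=v\cdot(f-\lambda)$. On centered functions, define $g_v=(-\mathcal L)^{-1}f_v$ and $g_v^*=(-\mathcal L^*)^{-1}f_v$. Inner products below use the stationary law. The Cox covariance formula gives

$$u^\top B_2v=\int_0^\infty t\,\langle f_u,e^{t\mathcal L}f_v\rangle\,dt=\langle g_u^*,g_v\rangle,\qquad v^\top Cv=\sum_i\lambda_iv_i^2+2\langle f_v,g_v\rangle.$$

The relaxation bound implies $\langle-\mathcal Lg,g\rangle\ge\|g\|_2^2/t_{\rm rel}$, and the same inequality holds for $\mathcal L^*$. Since $\langle f_v,g_v\rangle=\langle f_v,g_v^*\rangle$,

$$\max\{\|g_v\|_2^2,\|g_v^*\|_2^2\}\le\tfrac12t_{\rm rel}\,v^\top Cv.$$

By Cauchy–Schwarz, $C^{-1/2}B_2C^{-1/2}$ has operator norm at most $t_{\rm rel}/2$. The antisymmetric matrix $C^{-1/2}\Omega C^{-1/2}$ then has operator norm at most $t_{\rm rel}$ and rank at most $2\lfloor d/2\rfloor$. Thus $J\le2\lfloor d/2\rfloor t_{\rm rel}^2$, and Theorem 2 with $r=2$ proves (11).

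For sharpness, let the hidden state $z\in\mathbb Z/4\mathbb Z$ jump to $z+1$ at rate $q$. Its relaxation time is $1/q$. Use emission rates $b(2+\cos(\pi z/2))$ and $b(2+\sin(\pi z/2))$. The function $e^{i\pi z/2}$ has eigenvalue $q(i-1)$. It follows that

$$\Omega_{12}=b^2\int_0^\infty te^{-qt}\sin(qt)\,dt=\frac{b^2}{2q^2},\qquad C=\Big(2b+\frac{b^2}{2q}\Big)I.$$

As $b\to\infty$, the cubic constant $\Omega_{12}^2/\det C$ tends to $q^{-2}=t_{\rm rel}^2$. For general $d$, take $\lfloor d/2\rfloor$ independent copies, with one additional Poisson channel when $d$ is odd. The relaxation time is unchanged and the constants add. □
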